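\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{^{\top}}
\newcommand{\tX}{\tilde X}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{The Deterministic Communication Complexity of Distributed Sparse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LASSO and the support vector machine both look for the best combination of a set of atoms. We ask how many bits a deterministic algorithm must exchange to find one when the atoms are stored on different machines. Distributed Frank-Wolfe reaches error $\epsilon$ in dimension $d$ at cost $O(d/\epsilon)$, and the known matching lower bound assumes that the selected atoms are delivered to one machine. We remove this assumption and show that, for all $d\ge\epsilon^{-2/3}$, the complexity is $d\,\epsilon^{-1/3}$ up to logarithmic factors. Our main result is the lower bound. It allows arbitrary messages, unlimited interaction and unlimited local computation, and it holds even for estimating the optimal value. It also implies that deterministically learning a linear separator with margin $\gamma$ costs $\tilde\Theta(d\,\gamma^{-2/3})$ bits when $d\ge\gamma^{-4/3}$. The proof uses an adversary that repeatedly resamples one machine's data while the algorithm runs.
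\end{abstract}

\section{Introduction}

When training data is spread over a network, the cost of learning is often dominated by communication. A basic instance is the search for a combination of vectors, or \emph{atoms}, under an $\ell_1$ or simplex constraint. Let $A=[a_1\dots a_n]\in\R^{d\times n}$ have columns of norm at most $1$, each stored on one node, and consider
\begin{equation}\label{eq:main}
\min_{\alpha\in\Delta_n}\quad f(\alpha)=\tfrac12\|A\alpha\|^2 .
\end{equation}
This covers LASSO regression with distributed features and linear support vector machines (SVM) with distributed examples.

\citet{bellet} introduced the distributed Frank-Wolfe algorithm (dFW), which solves \eqref{eq:main} to accuracy $\epsilon$ by broadcasting $O(1/\epsilon)$ atoms. They also proved an $\Omega(d/\epsilon)$ lower bound for deterministic algorithms at $d=1/(6\epsilon)$, assuming that some node must end up holding the selected atoms. In their hard instances $A$ is orthonormal, so the uniform weights are optimal and can be written down without communicating. Their bound therefore measures the cost of delivering the atoms, and leaves open the cost of solving the problem.

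We show that for two nodes and every $d\ge\epsilon^{-2/3}$, a range that includes theirs, the deterministic communication complexity of \eqref{eq:main} is
\[
\tilde\Theta\big(d\,\epsilon^{-1/3}\big)\ \text{bits}.
\]
The exponent $1/3$ has appeared before, for algorithms that access the data only through matrix-vector products \citep{ks,kos}. Our main contribution is that no deterministic protocol of any kind improves on it.

The usual methods cannot prove this. Randomized protocols solve the problem at a cost independent of $d$, which excludes any argument that also applies to them. Moreover, both small and large optimal values have certificates of $\tilde O(d)$ bits, which excludes fooling sets and bounds on the size of rectangles. We construct instead an adversary that keeps two matrices, one per node, equal on a shrinking subspace. At each step it makes them differ in a direction about which the protocol has learned the most. The main difficulty is to keep their difference well conditioned over polynomially many steps.

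\paragraph{Outline} Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} gives the algorithm and some applications. Section~\ref{sec:theory} proves the lower bound. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conc} concludes.

\paragraph{Notations} $\Delta_n$ is the unit simplex. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection on a subspace $V$. Relative entropy $\KL$ and mutual information $I$ are in nats. A vector is $O(x)$ if its norm is. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log(ndN/\epsilon)$, where $N$ is the number of nodes.

\section{The Distributed Setting}\label{sec:model}

The columns of $A$ are partitioned among the $N$ nodes of a connected graph. In a deterministic protocol, each bit is an arbitrary measurable function of the sender's atoms and of the bits it has seen. The cost is the number of bits sent in the worst case. A protocol \emph{solves} \eqref{eq:main} if each node outputs the weights of its own atoms and the resulting $\alpha\in\Delta_n$ satisfies $f(\alpha)\le\OPT+\epsilon$.

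An iteration of dFW selects the atom most aligned with the negative gradient and broadcasts it. After $k$ iterations the error is $O(1/k)$. The algorithm below also broadcasts one $d$-dimensional vector per iteration, and its error is $\tilde O(1/k^3)$.

\section{A Subspace Algorithm}\label{sec:alg}

\subsection{Basic Algorithm}

The nodes share a low-dimensional subspace $S\subset\R^d$. They solve an entropy-regularized version of the problem projected on $S$, which requires only short messages. They then add the resulting combination of atoms to $S$. Let $\mathrm{Ent}(\alpha)=\sum_j\alpha_j\ln(n\alpha_j)\in[0,\ln n]$, and assume $n\ge3$.

\begin{algorithm}[h]
\caption{Subspace algorithm for problem \eqref{eq:main}}\label{alg}
\begin{algorithmic}[1]
\STATE $S=\{0\}$
\FOR{$\delta=1,\frac12,\frac14,\dots$ while $\delta>\epsilon/8$}
\FOR{$t=0,\dots,k-1$, where $k=\tilde O(\delta^{-1/3})$}
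\STATE $\alpha_t=\arg\min_{\alpha\in\Delta_n}\frac12\|P_SA\alpha\|^2+\frac{\delta}{\ln n}\mathrm{Ent}(\alpha)$
\STATE broadcast a vector $\hat x_t$ with $\|\hat x_t-A\alpha_t\|\le\epsilon/100$, and add it to $S$
\ENDFOR
\ENDFOR
\STATE output $\sum_t\lambda_t\alpha_t$ over the last phase, where $\lambda\in\Delta_k$ minimizes $\|\sum_t\lambda_t\hat x_t\|$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg} solves \eqref{eq:main} and estimates $\OPT$ within $\epsilon$. It can be implemented deterministically with $\tilde O(d\,\epsilon^{-1/3}+\epsilon^{-1})$ bits on each edge of a spanning tree.
\end{thm}
\begin{proof}
The components of the vectors $A\alpha_t$ outside the current subspace are mutually orthogonal, and the entropy term forces half of them to have norm $\tilde O(1/k)$. Their average thus has squared norm $\tilde O(1/k^3)$. The full proof is in Appendix~\ref{app:upper}.
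\end{proof}

\subsection{Illustrative Examples}

\paragraph{LASSO regression with distributed features} For a target $y$ known to all nodes, with $\|y\|\le1$, the problem is
\begin{equation}\label{eq:lasso}
\min_{\|\alpha\|_1\le1}\quad\tfrac12\|A\alpha-y\|^2 .
\end{equation}
Up to a factor $4$ in the objective, this is \eqref{eq:main} with atoms $(\pm a_j-y)/2$. We prove the lower bound for \eqref{eq:lasso}, so both bounds apply to both problems.

\paragraph{Linear SVM with distributed examples} If $a_j$ is the $j$th example multiplied by its label, the largest margin of a separable sample is $\sqrt{2\,\OPT}$. Suppose it is at least $\gamma$ and $d\ge\gamma^{-4/3}$. Then two nodes need $\tilde\Theta(d\,\gamma^{-2/3})$ bits to find a separator of margin $\gamma/2$ deterministically (Appendix~\ref{app:ext}).

\paragraph{Kernel SVM} With a Gaussian kernel, a combination of atoms need not have a short description, and Algorithm~\ref{alg} loses its advantage. Here the $d/\epsilon$ cost of dFW is optimal even when no atoms have to be delivered (Appendix~\ref{app:ext}).

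\section{Theoretical Analysis}\label{sec:theory}

Given a protocol that communicates too little, we construct two instances of \eqref{eq:lasso} with the same transcript and very different optimal values. Node~1 holds a matrix $X$ and node~2 a matrix $Y$. The optimum is small if $X-Y$ nearly vanishes on the orthogonal complement of a subspace $J_k$. It is large if $X-Y$ is well conditioned on a slightly larger subspace $J_{k+1}$. The adversary builds these subspaces one direction at a time.

\subsection{Setup}

Let $\epsilon$ be smaller than a suitable absolute constant, let $d\ge\epsilon^{-2/3}/3$, and set
\[
\ell=\ln(1/\epsilon),\qquad \theta=\ell^{-8},\qquad k=\lfloor\epsilon^{-1/3}\ell^{-9}\rfloor,\qquad m=10k .
\]
Fix a subspace $H\subset\R^m$ of dimension $5k$ and a unit vector $c\in H$. For $X,Y\in\R^{d\times m}$ of norm at most $2\sqrt d$, the atoms of the two nodes and the target are
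\[
A_1=\frac13\begin{pmatrix}I\\P_H\\X/\sqrt d\end{pmatrix},\qquad
A_2=-\frac13\begin{pmatrix}I\\0\\Y/\sqrt d\end{pmatrix},\qquad
y=\frac1{33k}\begin{pmatrix}0\\c\\0\end{pmatrix}.
\]
A node whose matrix has larger norm uses the zero matrix instead. The dimension is $d+2m\le2d$. Writing $\alpha=(u,u')/(11k)$, we have
\begin{equation}\label{eq:res}
(33k)^2\|A\alpha-y\|^2=\|u-u'\|^2+\|P_Hu-c\|^2+\|Xu-Yu'\|^2/d .
\end{equation}

The adversary will choose orthonormal vectors $g_1,g_2,\ldots\in\R^m$. Let $J_s$ be the span of the first $s$ of them, $\Pi_s=I-P_{J_s}$, and $N_s=H^\perp\cap J_s^\perp$. It also maintains subspaces $\R^m=U_0\supset U_1\supset\cdots$ with $U_s\perp J_s$. A unit vector $g\in U_{s-1}$ is \emph{admissible at step $s$} if $\|P_{N_{s-1}}g\|^2\ge1/2$. The next claim is a variant of the resisting oracle of \citet{nem}.

\begin{claim}\label{cl:chain}
One can define $U_s$ as a function of $g_1,\dots,g_s$ so that the following hold whenever each of $g_1,\dots,g_k$ is admissible at its step.
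\begin{enumerate}
\item[(a)] A vector admissible at step $s$ is admissible at all earlier steps. Every unit $v\in U_{s-1}$ lies in the span of two orthogonal vectors admissible at step $s$.
\item[(b)] There is $u\perp J_k$ with $P_Hu=c$ and $\|u\|^2\le3k$.
\item[(c)] There are a unit $g_{k+1}\in U_k$ and $w\in H\cap J_{k+1}$ with $\langle w,c\rangle=1$ and $\|w\|^2\le2k$.
\end{enumerate}
\end{claim}
\begin{proof}
We maintain vectors $u,w,e$, initially all equal to $c$, such that
\[
u\perp J+N,\quad P_Hu=c,\quad P_Uu=e,\quad\|e\|=1,\qquad w\in H,\quad\langle w,c\rangle=1,\quad w-e\in J .
\]
Given an admissible $g$, let $\kappa=\langle e,g\rangle=\langle u,g\rangle$ and $z=P_Ng$. Pick a unit $h\in H\cap U$ orthogonal to $g,e,w,c$, and set
\[
u'=u-\kappa z/\|z\|^2,\qquad w'=w+\kappa h,\qquad e'=e-\kappa g+\kappa h,\qquad U'=U\cap\{g,\,u'-e'\}^\perp .
\]
The vector $h$ exists because $U$ has codimension at most $2k$. Since $N'=N\cap z^\perp$, we have $u'\perp J'+N'$. The relations $P_Hu'=c$, $\|e'\|=1$, $e'\perp g$ and the three conditions on $w'$ are immediate. They give $\langle u',e'\rangle=\langle u',w'\rangle=\langle c,w'\rangle=1$. Hence $e'\in U'$ and $P_{U'}u'=e'$.

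Each step increases $\|u\|^2$ by at most $2$ and $\|w\|^2$ by at most $1$. This proves (b), and (c) with $g_{k+1}=e$. The first part of (a) holds because $U_s$ and $N_s$ decrease. For the second, use $(v\pm h')/\sqrt2$ with a unit $h'\in H^\perp\cap U_{s-1}$ orthogonal to $v$.
\end{proof}

\begin{claim}\label{cl:gap}
Let $\|X\|,\|Y\|\le2\sqrt d$ and $Z=X-Y$.
\begin{enumerate}
\item[(a)] If $\|Z\Pi_k\|\le\epsilon\sqrt d$, then $\OPT\le\epsilon^2$.
\item[(b)] If $\|P_{J_{k+1}}u\|\le6\|Zu\|/\sqrt{\theta d}+\|u\|/k^2$ for all $u$, then $\OPT\ge20\epsilon$.
\end{enumerate}
\end{claim}
\begin{proof}
For (a), take $u'=u$ from Claim~\ref{cl:chain}(b) in \eqref{eq:res}. This is feasible because $2\|u\|_1\le2\sqrt{3km}\le11k$.

For (b), let $r^2$ be the value of \eqref{eq:res} at a feasible point. Then $\|Zu\|\le3r\sqrt d$ and $\|u\|\le11k$, so
\[
1=\langle w,c-P_Hu\rangle+\langle w,P_{J_{k+1}}u\rangle\le\sqrt{2k}\,\big(r+18r/\sqrt\theta+11/k\big).
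\]
Thus $r^2=\Omega(\theta/k)$ and $\OPT=\Omega(\theta/k^3)=\Omega(\epsilon\ell^{19})$.
\end{proof}

We use two known tools. The first is the mismatched estimation formula of \citet{verdu}, with the integral over signal-to-noise ratios restricted to $[0,1]$. The second is the analysis of the greedy strategy in the cup game \citep{ds}.

\begin{lemma}[\citealp{verdu}]\label{lem:verdu}
Let $\pi,\pi'$ be laws on a Euclidean space with finite second moments. Let $X\sim\pi$, $t$ uniform on $[0,1]$ and a standard Gaussian $\Xi$ be independent. Let $M,M'$ be the posterior means given $(t,\sqrt tX+\Xi)$ computed from the priors $\pi,\pi'$. Then $\E\|M-M'\|_F^2\le2\,\KL(\pi\|\pi')$.
\end{lemma}

\begin{lemma}\label{lem:cup}
If $\beta\ge0$ and $\sum_{s=p}^qx_s\le(q-p+1)(x_p+\beta)$ for all $1\le p\le q$, then $x_q\le x_1+\beta(2+\ln q)$.
\end{lemma}
\begin{proof}
Let $\bar x_p$ be the average of $x_p,\dots,x_q$. The hypothesis says $x_p\ge\bar x_p-\beta$, which gives $\bar x_{p+1}\le\bar x_p+\beta/(q-p)$. Sum over $p<q$ and use $\bar x_1\le x_1+\beta$.
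\end{proof}

\subsection{The Adversary}

Fix a deterministic protocol that sends at most $k\theta d$ bits. We define a random process, with law $\PP$. Let $X$ have independent standard Gaussian entries, and let $Y_0=X$. The matrix $X$ never changes. Node~2 holds $Y_s$ after step $s$, and we put $Z_s=X-Y_s$. The process keeps a \emph{record} $\F$, initially empty.

We also introduce \emph{side observations}, which are never recorded. Their purpose is to make Lemma~\ref{lem:verdu} available, so that a few bits can only move a conditional mean by a little. Let $t$ be uniform on $[0,1]$ and let $\Xi,\Xi'$ be standard Gaussian matrices, all independent of each other and of the process. For a projection $\Pi$, put
\[
O=\sqrt tX+\Xi,\qquad W=X+\sigma\Xi',\qquad V_\Pi=(t,O,W\Pi),\qquad\text{where }\sigma=\epsilon^2/\sqrt{dm}.
\]
Let $\GG_\Pi$ be the law of $V_\Pi$ for fixed $\Pi$, and let $\E_{\rm side}$ denote averaging over $(t,\Xi,\Xi')$ only.

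Step $s=1,\dots,k+1$ has five parts. In each of them, $\F$ is the current record.
\begin{enumerate}
\item \textbf{Choose.} If $s\le k$, take a net of the admissible vectors with mesh $\sigma^2/(dm)$ and size $d^{O(m)}$, determined by $g_1,\dots,g_{s-1}$. Let $g_s$ be a point $g$ of the net minimizing the score
\[
\E_{\rm side}\ln\frac{d\,\PP(V_\Pi\in\cdot\mid\F)}{d\,\GG_\Pi}(V_\Pi),\qquad\Pi=\Pi_{s-1}-gg\T .
\]
If $s=k+1$, take $g_s$ from Claim~\ref{cl:chain}(c). Record $g_s$.

\item \textbf{Resample.} Let $W_s=(X+\epsilon^2\Xi_s)\Pi_s$, with a fresh standard Gaussian matrix $\Xi_s$. Using fresh randomness, draw $Y_s$ from the conditional law of $Y_{s-1}$ given $(\F,W_s)$.

\item \textbf{Certify.} Let $B_s$ be the Gram--Schmidt basis of $\varphi_1,\dots,\varphi_{s-1}$ and of the vectors $z_j$ already completed in part~5. With a fresh standard Gaussian $\xi_s\in\R^d$, set
\[
\psi_s=Xg_s-\E_{\rm side}\,\E_\PP[Xg_s\mid\F,V_{\Pi_s}],\qquad
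\varphi_s=(I-B_sB_s\T)(\sqrt\theta\,\psi_s+\xi_s).
\]
Record $\varphi_s$. Also record
\begin{equation}\label{eq:rec}
\frac{\|\psi_s\|}{\sqrt d},\qquad\frac{B_s\T\psi_s}{\sqrt d},\qquad\frac{\varphi_s\T X}{\sqrt\theta\,d},\qquad\frac{\varphi_s\T Y_s}{\sqrt\theta\,d},
\end{equation}
with entries clipped to $[-d,d]$ and rounded to multiples of $\epsilon/m$. Let $\rho_s$ be the third rounded item minus the fourth, and define the \emph{error row} $R_s=\rho_sP_{J_s}-(\ln2)\,g_s\T$.

\item \textbf{Simulate.} Continue the protocol for $\lceil\theta d\rceil$ bits on the inputs $(X,Y_s)$, and record these bits.

\item \textbf{Publish.} Steps are grouped in epochs of $\lceil4\ell/\theta\rceil$ steps. When an epoch $j\ge2$ begins, at step $s$, choose a unit $\nu_j\in J_{s-1}$ orthogonal to $\nu_2,\dots,\nu_{j-1}$ that maximizes $\sum_{r<s}(R_r\nu_j)^2$. Encode $X\nu_j$ and $Y\nu_j$ by their nearest points in an $\epsilon\sqrt d$-net of the ball of radius $2\sqrt d$, which takes at most $4d\ell$ bits in all. During the epoch, record these encodings at $\lceil\theta d\rceil$ bits per step, always using the current $Y$. Let $z_j$ be the difference of the two net points.
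\end{enumerate}
The record has finite mutual information with $X$, so the scores are well defined.

Resampling preserves the joint law of node~2's matrix and the record. Hence every $Y_s$ is standard Gaussian. It also follows that, almost surely, every recorded item that was computed from node~2's matrix and the earlier record has the same value when computed from any later $Y_s$. We call this \emph{persistence}. In particular, the inputs $(X,Y_k)$ and $(X,Y_{k+1})$ produce the same complete transcript.

\paragraph{Fixing the choices}
With probability at least $1/2$, the following hold for all $s$:
\begin{equation}\label{eq:typ}
\begin{gathered}
\|X\T X/d-I\|\le\theta,\qquad\|Y_s\|\le2\sqrt d,\qquad\|Z_s\Pi_s\|\le\epsilon\sqrt d,\qquad\|\psi_s\|\le k\sqrt d,\\
\|\xi_s\|\le2\sqrt d,\qquad|\xi_s\T\psi_s|\le\sqrt{\theta d}\,\|\psi_s\|,\qquad\|\xi_s\T(I-B_sB_s\T)Z_s\|\le\theta^2d .
\end{gathered}
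\end{equation}
Indeed, $W_s-Y_s\Pi_s$ has the same law as $W_s-Y_{s-1}\Pi_s$. By induction, $(\E\|Z_s\Pi_s\|_F^2)^{1/2}\le2s\epsilon^2\sqrt{dm}$. Also $\E\|\psi_s\|^2\le\E\|X\|^2=O(d)$. Markov's inequality gives the third and fourth bounds. The others are standard Gaussian estimates, since $m/d=O(1/k)$.

The list of all $g_s$ and all rounded items \eqref{eq:rec} takes $\exp(O(k^2\ln d))$ values, and $k^2\ln d=O(\ell^{-17}d)$. So there is an event $\mathcal E$ on which \eqref{eq:typ} holds and this list is constant, with
\[
\PP(\mathcal E)\ge e^{-L},\qquad L=\theta^2d .
\]
Let $\QQ=\PP(\cdot\mid\mathcal E)$. \emph{From now on, expectations and mutual informations are taken under $\QQ$.} Under $\QQ$, the objects $g_s,\Pi_s,\rho_s,R_s,\nu_j$ are deterministic, and $(t,\Xi,\Xi')$ is still independent of the process. For any random variables $S,S'$, the chain rule gives
\begin{equation}\label{eq:kl}
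\E\,\KL(\QQ_{S|S'}\,\|\,\PP_{S|S'})\le L .
\end{equation}
Mutual information is at most the divergence from any reference kernel $K_{S|S'}$. Therefore
\begin{equation}\label{eq:mi}
I(X;S\mid S')\le L+\E\ln\frac{d\,\PP_{S|X,S'}}{d\,K_{S|S'}}(S).
\end{equation}

\subsection{Analysis}

Let $\F_s$ be the record before step $s$, and $\F_{k+2}$ the final record. Write $E_{p,q}=\E[\,\cdot\mid\F_p,V_{\Pi_q}]$. This conditioning grows with $p$ and shrinks with $q$. For random matrices with $d$ rows, put $[M,M']=\E[M\T M']/d$ and $\tn{M}^2=\E\|M\|_F^2/d$. Define
\[
\tX=X-\frac{\sqrt t}{1+t}\,O=\frac{X-\sqrt t\,\Xi}{1+t},\qquad T_s=[E_{s,s}\tX g_s,\ \tX].
\]
Integrating over $t$ and using \eqref{eq:typ} gives $\|[\tX,\tX]-(\ln2)I\|\le\theta$. In particular, $[\tX,\tX]\preceq I$.

We first identify the error rows and bound the information released in one step.

\begin{claim}\label{cl:row}
We have $R_s=-T_s+O(\theta)$ and $\rho_s\Pi_s=O(\epsilon/\sqrt\theta)$. On $\mathcal E$, $\|\varphi_s\|\le3\sqrt d$. Moreover, $I(X;\F_{s+1}\mid\F_s)\le b:=8\theta d$.
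\end{claim}
\begin{proof}
Let $\omega=Xg_s-E_{s,s}Xg_s=\tX g_s-E_{s,s}\tX g_s$, so that $\tn\omega\le1$. Apply Lemma~\ref{lem:verdu} to the conditional laws of $X$ given $(\F_s,g_s,W\Pi_s)$ under $\QQ$ and under $\PP$. With \eqref{eq:kl} and Jensen's inequality, this gives
\begin{equation}\label{eq:psi}
\tn{\psi_s-\E_{\rm side}\,\omega}^2\le2L/d=2\theta^2 .
\end{equation}
The first two items of \eqref{eq:rec} are constant on $\mathcal E$ up to rounding, so they are within $\epsilon$ of their expectations. Since $B_s$ is a function of $\F_s$, we have $\E[B_s\T\omega]=0$. Hence, on $\mathcal E$,
\[
\|\psi_s\|\le2\sqrt d,\qquad\|B_s\T\psi_s\|=O(\theta\sqrt d).
\]
With \eqref{eq:typ}, this yields the bounds on $\varphi_s$ and $\rho_s\Pi_s$, as well as $\rho_s=\psi_s\T Z_s/d+O(\theta)$. Taking expectations and using \eqref{eq:psi},
\[
\rho_s=[\omega,X]-[\omega,Y_s]+O(\theta),\qquad\text{where}\quad[\omega,X]=[\omega,\tX]=(\ln2)\,g_s\T-T_s+O(\theta).
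\]

To bound $[\omega,Y_s]$, use \eqref{eq:mi} with $S=(W_s,Y_s)$ and $S'=(\F_s,g_s,W\Pi_s)$. Let the reference kernel perform the resampling with $W$ in place of $X$. The log-likelihood ratio is $(\|W_s-W\Pi_s\|_F^2-\|W_s-X\Pi_s\|_F^2)/(2\epsilon^4)$, and its mean is at most $\sigma^2dm/(2\epsilon^4)=1/2$. Thus $I(X;Y_s\mid S')\le L+1/2$. By Lemma~\ref{lem:verdu}, adding $Y_s$ to the conditioning in $E_{s,s}X$ changes it by $O(\theta)$ in the norm $\tn\cdot$. Hence $[\omega,Y_s]=O(\theta)$, which proves the formula for $R_s$.

Finally, apply \eqref{eq:mi} to $S=\sqrt\theta\psi_s+\xi_s$ and $S'=(\F_s,g_s)$, with a standard Gaussian reference:
\[
I(X;\varphi_s\mid\F_s)\le L+\E\big[\sqrt\theta\,\xi_s\T\psi_s+\theta\|\psi_s\|^2/2\big]\le5\theta d .
\]
The other items recorded in step $s$ are constants under $\QQ$, except for $2\lceil\theta d\rceil$ bits.
\end{proof}

Since $W$ is a noisy function of $X$, Claim~\ref{cl:row} gives $I(X;\F_{p'}\mid\F_p,W\Pi_q)\le(p'-p)b$ for $p\le p'$. By Lemma~\ref{lem:verdu},
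\begin{equation}\label{eq:move}
\tn{(E_{p',q}-E_{p,q})\tX}^2\le2(p'-p)\,b/d .
\end{equation}

Next we show that the greedy choice prevents the record from saying much about any direction still available to the adversary.

\begin{claim}\label{cl:thick}
For $p\le q\le k+1$ and every unit $v\in\mathrm{span}(g_p,\dots,g_q)$, we have $\tn{E_{p,q}\tX v}^2=O(\theta\ell)$.
\end{claim}
\begin{proof}
Let $\Psi_s(\Pi)=\E\,\KL(\QQ_{V_\Pi|\F_s}\|\GG_\Pi)$ and $D_s(v)=\Psi_s(\Pi_{s-1})-\Psi_s(\Pi_{s-1}-vv\T)$. We use three properties.

(i) $\Psi_s$ is nonnegative and monotone in $\Pi$. Also $\Psi_1\le L$ and $0\le\Psi_{s+1}-\Psi_s\le b$. These follow from data processing and Claim~\ref{cl:row}.

(ii) For orthonormal $v_i\perp J_{s-1}$, we have $\Psi_s(\Pi_{s-1})-\Psi_s(\Pi_{s-1}-\sum_iv_iv_i\T)\le\sum_iD_s(v_i)$. Indeed, under the reference law, the components of $W$ in orthogonal directions are independent given $(t,O)$. Expand the left side by the chain rule, and note that further conditioning can only increase each term.

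(iii) If $\|\Pi-\Pi'\|\le\zeta\sigma^2$, then $\Psi_s(\Pi')\le\Psi_s(\Pi)+O(\zeta dm)$. Indeed, $\sigma^{-2}\Pi'\preceq\sigma^{-2}\Pi+\zeta I$, so $V_{\Pi'}$ can be simulated from $V_\Pi$ and one more observation $\sqrt\zeta X+\Xi''$. By convexity of $\KL$, that observation adds at most $\frac\zeta2(\E\|X-\hat X\|_F^2+dm)=O(\zeta dm)$, where $\hat X$ is the posterior mean given $V_\Pi$ under the Gaussian prior.

By \eqref{eq:kl}, the expected score of a projection $\Pi$ lies in $[\Psi_s(\Pi)-L,\Psi_s(\Pi)]$. For $s\le k$, the fixed vector $g_s$ minimizes the score everywhere on $\mathcal E$, so it minimizes the expected score. With (iii), we get $D_s(g)\le D_s(g_s)+b$ for every $g$ admissible at step $s$. For $p\le q\le k$, properties (i) and (ii) and Claim~\ref{cl:chain}(a) now give
\begin{align*}
\sum_{s=p}^qD_s(g_s)&\le\Psi_p(\Pi_{p-1})-\Psi_p(\Pi_q)+(q-p)b\\
&\le\sum_{s=p}^qD_p(g_s)+(q-p)b\ \le\ (q-p+1)\big(D_p(g_p)+2b\big).
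\end{align*}
By Lemma~\ref{lem:cup}, $D_s(g_s)=O(b\ell)$. By Claim~\ref{cl:chain}(a) and (ii), $D_s(v)=O(b\ell)$ for every unit $v\in U_{s-1}$. This extends to $s=k+1$, because (i) and (ii) give $D_{k+1}(v)\le D_k(v)+b$.

Now $D_p(v)$ is the expected divergence of the law of $Wv$, given $\mathcal G=(\F_p,V_{\Pi_{p-1}-vv\T})$, from a Gaussian with mean $\sqrt t\,Ov/(1+t)$ and covariance at most $2I$. Hence $\E\|\E[\tX v\mid\mathcal G]\|^2\le4D_p(v)$. For $v$ as in the statement, $v\in U_{p-1}$ and $E_{p,q}$ conditions on less than $\mathcal G$.
\end{proof}

Claim~\ref{cl:thick} gives $\|T_s\|^2=O(\theta\ell)$. That is not enough, since the errors of successive steps might point in the same direction faster than the adversary can publish it. The next claim shows that they accumulate in a given direction only at rate about $\theta^2$.

\begin{claim}\label{cl:dyadic}
For every interval $\mathcal I$ of steps and every matrix $M$ with $r$ orthonormal columns,
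\[
\sum_{s\in\mathcal I}\|R_sM\|^2=O\big(\theta\ell^3(r+\theta|\mathcal I|)\big).
\]
\end{claim}
\begin{proof}
By Claim~\ref{cl:row}, it suffices to prove this for $T_s$. Halve $\mathcal I$ repeatedly, which gives $O(\ell)$ nested partitions into intervals, ending with singletons. For an interval $K=\{p,\dots,q\}$, write $E_K=E_{p,q}$ and $G_K=[g_p\dots g_q]$. Let $K^+$ be its parent; $E_K$ conditions on more than $E_{K^+}$. Put $\Delta_K=(E_K-E_{K^+})\tX M$, and $\Delta_{\mathcal I}=E_{\mathcal I}\tX M$ at the root. Telescoping along the intervals that contain $s$,
\[
T_sM=\sum_{K\ni s}[E_K\tX g_s,\ \Delta_K].
\]
By Claim~\ref{cl:thick}, $\|[E_K\tX G_K,\Delta_K]\|_F^2=O(\theta\ell)\,\tn{\Delta_K}^2$. By the triangle inequality over the $O(\ell)$ levels, it remains to show that $\sum_K\tn{\Delta_K}^2=O(r+\theta|\mathcal I|)$ on each level.

Let $v(p,q)=\tn{E_{p,q}\tX M}^2\in[0,r]$. The root contributes at most $r$. If $K^+=\{p,\dots,q\}$, then Pythagoras' theorem and \eqref{eq:move} give
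\[
\tn{\Delta_K}^2\le v(q+1,p-1)-v(p,q)\le v(p,p-1)-v(q+1,q)+4|K^+|\,b/d .
\]
The right side telescopes over the parents on one level, and each parent has at most two children. The sum is therefore at most $2r+8|\mathcal I|\,b/d$.
\end{proof}

\begin{claim}\label{cl:norm}
The matrix $R$ with rows $R_1,\dots,R_{k+1}$ satisfies $\|R\|\le1/10$.
\end{claim}
\begin{proof}
Let $R_{<j}$ and $R_{\le j}$ consist of the rows from epochs before $j$ and up to $j$. Let $P_j$ be the projection orthogonal to $\nu_2,\dots,\nu_{j-1}$. Since $R_s$ lies in $J_s$, the choice of $\nu_j$ gives $x_j:=\|R_{<j}\nu_j\|^2=\|R_{<j}P_j\|^2$. An epoch has $O(\ell/\theta)$ steps. Apply Claim~\ref{cl:dyadic} to epochs $p,\dots,q-1$ and $M=[\nu_p\dots\nu_q]$:
\[
\sum_{j=p}^qx_j\le(q-p+1)\big(x_p+O(\theta\ell^4)\big).
\]
The same claim shows that the rows of one epoch form a matrix of squared norm $O(\theta\ell^4)$. By Lemma~\ref{lem:cup}, $x_j=O(\theta\ell^5)$, and so
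\begin{equation}\label{eq:corner}
\|R_{\le j}P_j\|^2=O(\theta\ell^5)\quad\text{for every epoch }j .
\end{equation}

Write $R$ in blocks. The row blocks are the epochs. Column block $j$ is $\nu_j$, except that the first is empty and the last is the whole range of $P_j$.

Suppose step $s$ comes after epoch $j$. Then $\varphi_s\perp z_j$ and $g_s\perp\nu_j$, and $\|Z_s\nu_j-z_j\|\le2\epsilon\sqrt d$ by persistence. Hence $R_s\nu_j=O(\epsilon/\sqrt\theta)$, and the part of $R$ below the block diagonal has norm $O(k\epsilon/\sqrt\theta)$.

By repeated halving, the remaining triangular part is a sum of $O(\ell)$ matrices, each a direct sum of submatrices of those in \eqref{eq:corner}. Its norm is $O(\ell\sqrt{\theta\ell^5})=O(\ell^{-1/2})$. Both bounds tend to $0$ with $\epsilon$.
\end{proof}

We can now prove the lower bound.

\begin{thm}\label{thm:lower}
For all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-2/3}$, any deterministic two-node protocol that distinguishes $\OPT\le\epsilon^2$ from $\OPT\ge20\epsilon$ in problem \eqref{eq:lasso} communicates
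\[
\Omega\!\left(\frac{d\,\epsilon^{-1/3}}{\log^{17}(1/\epsilon)}\right)
\]
bits, even on instances with at most $\epsilon^{-1/3}$ atoms. The same bound holds for solving \eqref{eq:main} or \eqref{eq:lasso}, and for estimating their optimal values within $\epsilon$.
\end{thm}
\begin{proof}
We use the construction with $\lfloor d/2\rfloor$ in place of $d$, padding with zero coordinates, and keep its notation. Suppose a protocol sends at most $k\theta d$ bits, including its answer. Take an outcome in $\mathcal E$ for which persistence holds. By \eqref{eq:typ} and Claim~\ref{cl:gap}(a), the instance $(X,Y_k)$ has $\OPT\le\epsilon^2$.

Let $Z=X-Y_{k+1}$. By persistence and Claim~\ref{cl:row}, for every $s$,
\[
\frac{\varphi_s\T Z}{\sqrt\theta\,d}=\rho_s+O(\epsilon)=(\ln2)\,g_s\T+R_s+O(\epsilon/\sqrt\theta).
\]
The $\varphi_s$ are orthogonal with norm at most $3\sqrt d$, and the rows of $R$ lie in $J_{k+1}$. So Claim~\ref{cl:norm} gives, for all $u$,
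\[
\frac{3\|Zu\|}{\sqrt{\theta d}}\ \ge\ \Big(\ln2-\frac1{10}\Big)\|P_{J_{k+1}}u\|-O\big(\epsilon\sqrt{k/\theta}\big)\|u\| .
\]
By Claim~\ref{cl:gap}(b), the instance $(X,Y_{k+1})$ has $\OPT\ge20\epsilon$. The two instances have the same transcript, so the protocol errs on one of them.

An estimate of $\OPT$ distinguishes the two cases, also after the reduction to \eqref{eq:main}. So does a solution, because the nodes can evaluate its objective to accuracy $\epsilon$ with $O(d\log(1/\epsilon))$ further bits.
\end{proof}

\subsection{Remarks}

For $d\ge\epsilon^{-2/3}$, the term $\epsilon^{-1}$ in Theorem~\ref{thm:upper} is at most $d\epsilon^{-1/3}$, so the two theorems match up to logarithmic factors. On a tree network, the two halves of the hard instance can be placed on either side of any edge. Algorithm~\ref{alg} therefore has nearly optimal worst-case load on every edge.

Determinism is necessary. A shared random projection to $O(\epsilon^{-2}\log n)$ dimensions preserves all inner products between atoms up to $\epsilon$ with high probability, and after it the cost no longer depends on $d$.

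Certificates are also short. A small optimum is certified by an approximation of $A_1\alpha_1$ and a split of the $\ell_1$ budget, and a large one by a separating direction. Both take $O(d\log(1/\epsilon))$ bits. Theorem~\ref{thm:lower} thus exceeds the nondeterministic complexity of either answer by a factor of nearly $\epsilon^{-1/3}$.

\section{Related Work}\label{sec:related}

\subsection{Distributed Examples}

\citet{balcan} learn a separator of margin $\gamma$ with $O(d^2\log^2(1/\gamma))$ bits, and show that the Perceptron can need $\Omega(\gamma^{-2})$ rounds. \citet{bkms} study halfspace learning over a known finite domain, with no margin parameter. \citet{dks} prove an $\Omega(d^2)$ bound at margin $\Theta(d^{-1/2})$ for one-way protocols. We know of no earlier lower bound for interactive protocols that is of order $d$ times a power of $1/\gamma$ for all large $d$.

\subsection{Distributed Features and General Convex Problems}

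The bit complexity of convex optimization was first studied by \citet{tl}. \citet{vww} and \citet{ghadiri} bound it for regression and linear programming, mainly in terms of the dimension and the bit length of the input. The round lower bounds of \citet{as} for multi-round methods restrict how iterates are formed. Methods based on random compression, such as those of \citet{bez} for distributed features, fall outside Theorem~\ref{thm:lower}.

\subsection{Relation to Matrix-Vector Algorithms and Lifting}

The closest results concern matrix-vector products. \citet{ks} show that deterministic algorithms need $\tilde\Omega(\gamma^{-2/3})$ products to find a separator, and \citet{kos} nearly match this. With $\epsilon=\gamma^2$, the rate in Theorem~\ref{thm:upper} is theirs. We give a direct proof because we need error $\epsilon$ in the squared loss at any optimal value, and messages whose length is only polylogarithmic in $n$. Lower bounds for matrix-vector products do not apply to protocols, in which a node may send any function of all its atoms.

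Transferring a query lower bound to communication is known as lifting. Our adversary follows the plan of \citet{rm}, who fix a coordinate once the transcript says too much about it; see also \citet{lm} for the equality gadget. Here the coordinates are replaced by arbitrary real directions, and the difference of the inputs must be well conditioned rather than merely nonzero in each of them. Claims~\ref{cl:dyadic} and~\ref{cl:norm} address this. The idea of regularizing a posterior by side observations of random strength comes from high-dimensional inference \citep{mont}.

\section{Conclusion}\label{sec:conc}

We determined, up to logarithmic factors, the deterministic communication complexity of the distributed LASSO and linear SVM for $d\ge\epsilon^{-2/3}$. It is $d\epsilon^{-1/3}$, and it is attained by exchanging combinations of atoms. We have not optimized the logarithms. For $d<\epsilon^{-2/3}$, Theorem~\ref{thm:lower} applied at a coarser accuracy gives $\tilde\Omega(d^{3/2})$, and we leave the exact complexity in that range open.

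\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a phase, and let $\Lambda=\ln n$ and $\mu=\delta/\Lambda$. For $0\le t\le k$, let $P_t$ be the projection on $S$ after $t$ iterations of the phase. Let $\alpha_t$ be the exact minimizer in line~4, $\phi_t$ the minimum value, and $x_t=P_tA\alpha_t$. Note that $\frac12\|x_t\|^2\le\phi_t\le\OPT+\delta$.

\begin{claim}\label{cl:phase}
Suppose $\phi_0\ge\OPT-3\delta$. For a suitable power of two $k=\tilde O(\delta^{-1/3})$, some convex combination $\bar\alpha$ of $\alpha_0,\dots,\alpha_{k-1}$ satisfies $f(\bar\alpha)\le\phi_k+\delta$.
\end{claim}
\begin{proof}
For $s\le t$, the optimality of the interior point $\alpha_s$ gives
\[
\phi_t-\phi_s=\mu\,\KL(\alpha_t\|\alpha_s)+\tfrac12\|x_t-x_s\|^2\ \ge\ \mu\|\sqrt{\alpha_t}-\sqrt{\alpha_s}\|^2+\tfrac12\|x_t-x_s\|^2 ,
\]
where square roots are taken entrywise. Also $\phi_k-\phi_0\le4\delta$. So the squared increments of $\sqrt{\alpha_t}$ over any partition of the phase sum to at most $4\Lambda$. Let $\alpha^*$ be the entrywise maximum of the $\alpha_t$. Each $\sqrt{\alpha_t}-\sqrt{\alpha_0}$ is a sum of at most one increment from each dyadic partition. Hence $\|\sqrt{\alpha^*}\|=O(\sqrt\Lambda\log k)$.

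Write $P_{t+1}-P_t=q_tq_t\T$, where the $q_t$ are orthogonal and have norm $0$ or $1$. Put $r_t=q_tq_t\T A\alpha_t$. Comparing $\alpha_t$ with $\alpha_{t+1}$ and using Cauchy--Schwarz,
\[
\|r_t\|\le\|x_{t+1}-x_t\|+2\|\sqrt{\alpha_{t+1}}-\sqrt{\alpha_t}\|\Big(\sum_j\alpha_j^*\langle q_t,a_j\rangle^2\Big)^{1/2}.
\]
Since $\sum_t\langle q_t,a_j\rangle^2\le1$, a second use of Cauchy--Schwarz gives $\Sigma:=\sum_t\|r_t\|\le\sqrt{8k\delta}+O(\Lambda\log k)$.

At least half of the $r_t$ have norm at most $2\Sigma/k$. Let $\bar\alpha,\bar x,\bar r$ be the averages over those $t$. By orthogonality, $\|\bar r\|^2\le8\Sigma^2/k^3$, which is at most $\delta/100$ for a suitable $k=\tilde O(\delta^{-1/3})$. As $\bar r\perp x_0$ and $\|\bar x-x_0\|^2\le8\delta$,
\[
\tfrac12\|\bar x+\bar r\|^2=\tfrac12\|\bar x\|^2+\langle\bar x-x_0,\bar r\rangle+\tfrac12\|\bar r\|^2\le\phi_k+\delta/2 .
\]
Finally, $x_t+r_t=P_{t+1}A\alpha_t$ is within $\epsilon/100<\delta/2$ of $A\alpha_t$, and $\|A\bar\alpha\|\le1$.
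\end{proof}

The hypothesis of Claim~\ref{cl:phase} holds in the first phase. Its conclusion gives $\phi_k\ge\OPT-\delta$, and halving $\delta$ lowers the minimum by at most $\delta/2$. So the hypothesis holds in every phase. In the last phase, $f(\bar\alpha)\le\OPT+2\delta\le\OPT+\epsilon/2$. Selecting the combination by means of the $\hat x_t$, and using weights within $\epsilon/200$ of $\alpha_t$ in $\ell_1$ norm, adds less than $\epsilon/4$. The number $\frac12\|\sum_t\lambda_t\hat x_t\|^2$ then estimates $\OPT$ within $\epsilon$.

It remains to count bits. There are $r=\tilde O(\epsilon^{-1/3})$ iterations in all, and $\dim S\le r$. By duality, $\alpha_{t,j}\propto e^{-\langle x_t,a_j\rangle/\mu}$, and $x_t$ minimizes the strongly convex function
\[
x\mapsto\tfrac12\|x\|^2+\mu\ln\sum_je^{-\langle x,a_j\rangle/\mu}\qquad\text{over }S .
\]
The center-of-gravity method finds $x_t$ to inverse polynomial accuracy with $\tilde O(r)$ evaluations of this function and its gradient, each to inverse polynomial precision. In an orthonormal basis of $S$, an evaluation amounts to summing at most $r+1$ floating-point numbers per node along the spanning tree. Computing and broadcasting $\hat x_t$ takes $\tilde O(d)$ bits per edge. The total per edge is $\tilde O(rd+r^3)$. \qed

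\section{Extensions of the Lower Bound}\label{app:ext}

\subsection{Linear Separators}

Take $\epsilon=\gamma^2$ and write the instances of Theorem~\ref{thm:lower} in the form \eqref{eq:main}. Their margin is either at most $\gamma^2$ or at least $\gamma$. Given a protocol that finds a separator of margin $\gamma/2$ in the second case, the nodes can run it, stopping at its worst-case cost, and test its output with $O(d\log(1/\gamma))$ bits. This distinguishes the two cases, so the protocol uses $\tilde\Omega(d\gamma^{-2/3})$ bits when $d\ge\gamma^{-4/3}$. The same bound follows for the product of passes and memory of any deterministic streaming algorithm.

For the matching upper bound, run Algorithm~\ref{alg} with $\epsilon=\gamma^2/4$ and compute $x_k$ at the end of the last phase. The optimality of $\alpha_k$ gives, for every $j$,
\[
\langle x_k,a_j\rangle\ \ge\ \tfrac12\|x_k\|^2+\phi_k-\delta\ \ge\ \tfrac12\|x_k\|^2+\tfrac12(\gamma^2-\epsilon).
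\]
So $x_k$ has margin at least $\sqrt{\gamma^2-\epsilon}>0.8\gamma$, which leaves room for rounding.

\subsection{Kernel SVM}

Consider \eqref{eq:main} where the atoms are the signed feature vectors of examples in $\R^d$, $d\ge2$, under the kernel $e^{-\|x-x'\|^2}$. Here a standard rank argument suffices. Let $k=\lfloor1/(32\epsilon)\rfloor$ and $h=\lceil\sqrt{\ln(4k)}\,\rceil$. For $i=1,\dots,k$, give node~1 the positive example $h\cdot(i,s_i)$ and node~2 the negative example $h\cdot(i,s_i')$, where $s_i,s_i'\in\{0,1\}^{d-1}$.

If $s_i=s_i'$ for some $i$, then $\OPT=0$. Otherwise all off-diagonal kernel values are at most $1/(4k)$, so the Gram matrix is at least $I/2$ and $\OPT\ge1/(8k)\ge4\epsilon$. The communication matrix of the second case is the $k$th tensor power of $\mathbf 1\mathbf 1\T-I$, which has full rank $2^{k(d-1)}$. Estimating $\OPT$ within $\epsilon$ therefore takes $\Omega(d/\epsilon)$ bits deterministically.

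\end{document}
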